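# Optimal regret of the Bayesian adversarial multi-node bandit under limited adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian adversarial multi-node bandit, a grid operator probes one of $N\ge2$ nodes in each of $T$ rounds, and an adversary who knows the attack rates sets the attack costs. This paper determines what the adversary gains by watching the operator. The adversary reads the operator's log at $J$ known, evenly spaced times, changes the costs at most $B$ times, and has a normalized variation budget $V$, where $V\le B\le T$. For known budgets, Poisson attacks truncated at a fixed level, and independent gamma priors with parameters in a fixed compact set, the optimal Bayesian sup regret is proved to have order
$$V+\sqrt{NT\,\ln S\,\ln\!\Big(1+\frac{\min\{J,\,S,\,\ln N,\,T/N\}}{\ln S}\Big)},\qquad S=2+\min\Big\{B,\,V\sqrt{T/N}\Big\}.$$
The upper bound is attained by a new algorithm, which retests a node with fresh data whenever its optimistic estimate is lowered. The lower bound holds for every policy. The case $J=1$ shows that the bound claimed for the Thompson–Hedge algorithm is unattainable on large grids and not optimal on a fixed grid.

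## 1 Introduction

A smart grid has far more nodes than its cyber defense team can inspect at once. The operator must learn where attacks are frequent while also stopping them, which leads to a multi-node bandit (MNB) model (Smith and Paté-Cornell, 2018). Xu et al. (2021) let an adversary vary the cost of an attack within a budget $V$. Their criterion, the Bayesian sup regret, takes the worst cost sequence for each vector of attack rates and then averages over the prior. They stated a bound of order $(V\ln N)^{1/3}T^{2/3}$ for their Thompson–Hedge algorithm, and argued from Besbes et al. (2019) that this order is optimal.

Under that criterion the adversary knows the rates but never learns what the operator has observed. In practice, inspection records may be reported periodically. An adversary who reads them can favor nodes whose records happen to understate their risk. However, every such move spends variation and, since costs are visible, discloses something about the rates. This paper determines the outcome of that trade-off.

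Bandits with unknown means and observed weights also arise as sleeping bandits (Kleinberg et al., 2010) and in pay-per-click auctions (Feng et al., 2023). When the weights are announced before the decision, the standard confidence-bound argument gives regret $O(\sqrt{NT\ln T})$ however they are chosen. The classical lower bound is $\Omega(\sqrt{NT})$ for $T\ge N$ (Auer et al., 2002).

Two recent works are closest to the present one. Jin (2026) separated oblivious from adaptive action sets in linear contextual bandits, with bounds that match up to logarithmic factors. Bacchiocchi et al. (2026) proved that adaptive losses force a factor $\sqrt{\ln N}$ in the high-probability regret against the best fixed arm. These works compare no adaptivity with full adaptivity. They do not give the dependence on the amount of adaptivity, or its interaction with a variation budget.

Three contributions are made.

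1. The MNB model is extended by two parameters: the number $J$ of readings of the log and the number $B$ of cost changes. Under the assumptions of Section 2, the optimal Bayesian sup regret is found up to constant factors for all $N,T,J,B,V$.
2. An algorithm called Retest-UCB is developed. Given the budgets and the reading times, it attains the optimal order without using the prior.
3. An adversary is constructed that forces the same order on every policy. For $T\ge N^2$, the term $\sqrt{NT}$ is multiplied by $\sqrt{\min\{J,\ln N\}}$ when changes are unrestricted and $V\ge1$. It is multiplied by $\ln B$ when readings are unrestricted and $2\le V=B\le\ln N$.

Section 2 sets up the model. Section 3 presents the algorithm and its guarantee, and Section 4 the matching lower bound. Section 5 compares the result with earlier bounds and describes its regimes. Section 6 closes the paper, and two lemmas are proved in the appendices.

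## 2 Problem formulation

The grid has $N\ge2$ nodes. Given the rates $\lambda=(\lambda_1,\dots,\lambda_N)$, the attack counts $K_{i,t}$ are independent and distributed as $\min\{\mathrm{Poisson}(\lambda_i),m\}$, with mean $\mu_i$. Here $m\ge1$ is a fixed integer. An attack on node $i$ in round $t$ costs $c_{i,t}\in[0,1/m]$, and probing that node earns $K_{i,t}c_{i,t}$. It is convenient to write
$$\theta_i=\mu_i/m\in(0,1),\qquad w_{i,t}=mc_{i,t}\in[0,1],$$
so that the mean reward is $w_{i,t}\theta_i$. The vector $w_t$ is also called the cost vector.

The $T$ rounds are divided into $J\le T$ consecutive periods whose lengths differ by at most one. The *log* is the list of past probes and observed counts.

> **Problem protocol.** For each period:
> 1. The adversary, who knows $\lambda$ and the operator's policy, reads the log and fixes $w_t$ for every round of the period.
> 2. In each round $t$ of the period, the operator probes a node $i_t$ and observes $K_{i_t,t}$. The vector $w_t$ is then revealed.

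An adversary is *admissible* if it always satisfies
$$\sum_{t=2}^T\|w_t-w_{t-1}\|_\infty\le V,\qquad \#\{t\ge2:w_t\ne w_{t-1}\}\le B.$$
There is no loss in taking $0\le V\le B\le T$. The operator knows $N,T,B,V$ and the periods, and both sides may randomize. The regret of a policy $\pi$ against an adversary $\mathcal A$, and the optimal Bayesian sup regret, are
$$R^\pi(\lambda,\mathcal A)=\mathbf E\Big[\sum_{t=1}^T\big(\max_i w_{i,t}\theta_i-w_{i_t,t}\theta_{i_t}\big)\,\Big|\,\lambda\Big],\qquad 
\mathcal R^*=\inf_\pi\mathbf E_{\lambda}\sup_{\mathcal A}R^\pi(\lambda,\mathcal A),$$
where the supremum is over admissible adversaries.

The problem of Xu et al. (2021) is the case $J=1$, $B=T$, with $V=m\mathcal V_T$ in their notation. The case $J=T$ is a fully adaptive adversary.

**Assumption 1.** The rates $\lambda_i$ are independent gamma variables whose parameters lie in a fixed compact subset of $(0,\infty)^2$.

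This assumption is needed only for the lower bound. The letter $C$ denotes universal constants, and $\eta$ denotes positive constants depending only on $m$ and the compact set. Both may change from line to line. The symbol $\asymp$ means equality up to such constants. Define
$$S=2+\min\{B,V\sqrt{T/N}\},\quad \ell=\ln S,\quad M=\min\{J,S,\ln N,T/N\},\quad \Psi=\ell\ln(1+M/\ell).$$
Concavity of the logarithm gives
$$(\ln2)\min\{\ell,M\}\le\Psi\le M.\tag{1}$$
Since $\min\{\ell,M\}\ge(\ln2)\min\{1,T/N\}$, it follows that
$$\sqrt{NT\Psi}\ge(\ln2)\min\{T,\sqrt{NT}\}.\tag{2}$$

## 3 Retest-UCB algorithm

The usual defense against an adaptive adversary makes all $N$ confidence bounds valid at once, at the price of a factor $\sqrt{\ln N}$. The algorithm below avoids this by testing each statement "$\theta_i\ge u$" with its own data. While the costs stay fixed, a true statement under test is seldom abandoned. Few true statements are therefore ever tested, and only those need protection. A second, temporary test shares data between the statements about one node and quickly sets aside those that are far from true.

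Set $\varepsilon=\min\{1,\sqrt{N\max\{1,\Psi\}/T}\}$. A *level* is a multiple of $\varepsilon$ in $[0,1]$. For $\gamma\in(0,1/4]$ and each integer $j\ge0$ with $g_j:=2^j\varepsilon\le1$, put
$$n_j=\Big\lceil\frac{\ln(4\cdot32^j/\gamma)}{2g_j^2}\Big\rceil .$$
A list of numbers in $[0,1]$ *$\gamma$-refutes* the level $u$ if, for some $j$ and some $n\ge n_j$, its first $n$ entries have mean less than $u-g_j$. Level $0$ is never refuted.

The scale-dependent confidence follows the idea of MOSS (Audibert and Bubeck, 2009). Separate sample sets were used to obtain independence by Auer (2002).

Each pair $(i,u)$ of a node and a level keeps a permanent list. The pair is *rejected* when this list $\delta$-refutes $u$, where $\delta=1/(8S)$. Each node also keeps a window list, which is emptied at the start of every window. The pair $(i,u)$ is *suspended* while the window list of $i$ $\gamma$-refutes $u$. The windows and $\gamma$ are chosen as follows, with ties resolved arbitrarily.

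| Mode | Smallest of $J,\ S,\ \ln N$ | A new window starts | $\gamma$ |
|---|---|---|---|
| I | $J$ | with each period | $1/4$ |
| II | $S$ | at $t=1$ and whenever $\hat w_t$ below changes | $1/(4S)$ |
| III | $\ln N$ | only at $t=1$ | $1/(4N)$ |

> **Algorithm 1: Retest-UCB**
>
> **Initialization:** all lists are empty and $\hat w_1=0$. For $t=1,\dots,T$:
> 1. If a window starts, empty all window lists.
> 2. Among the pairs that are neither rejected nor suspended, select $(i_t,u_t)$ maximizing $\hat w_{i,t}u$. Break ties by a fixed order on the pairs.
> 3. Probe $i_t$. Append $K_{i_t,t}/m$ to the permanent list of $(i_t,u_t)$ and to the window list of $i_t$.
> 4. Set $\hat w_{t+1}=w_t$ if $\|w_t-\hat w_t\|_\infty>\varepsilon$, and $\hat w_{t+1}=\hat w_t$ otherwise.

The following properties of the test are proved in Appendix A.

**Lemma 1.** *Consider an infinite i.i.d. list in $[0,1]$ with mean $\theta$.*

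*(i) The number $D$ of levels $u\le\theta$ that it $\gamma$-refutes satisfies $\mathbf ED^4\le\gamma$.*

*(ii) For each $j$ with $g_j\le1$, the shortest prefix that $\gamma$-refutes all levels $u>\theta+2g_j$ has expected length at most $C(\ln(1/\gamma)+j)/g_j^2$.*

**Theorem 1.** *Let $\pi$ be Retest-UCB. For every $\lambda$ and every admissible adversary,*
$$R^\pi(\lambda,\mathcal A)\le2V+C\sqrt{NT\Psi}.$$

**Proof.** The regret is split into the errors caused by stale costs, by wrong suspensions and rejections, and by optimism. These are then bounded in turn.

The regret never exceeds $T$. By (1) and (2), this settles the cases $T<N$ and $M=T/N\le\ell$, which are excluded from now on. Then $\sqrt{N/T}\le\varepsilon$ and $\sqrt{N\Psi/T}\le\varepsilon\le C\sqrt{N\Psi/T}$.

Condition on the adversary's random seed, and extend every list to an infinite one by independent observations of the same node. A list is chosen before its next entry is drawn. Consequently, given the past at the start of a window, its window lists are i.i.d. sequences and are independent across nodes. Likewise, a permanent list is i.i.d. given the past at the first selection of its pair.

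Call $(i,u)$ *true* if $u\le\theta_i$. Let $F$ be the number of true pairs rejected by the end of the game. The *depth* of a node in a window is the number of its true levels refuted by its extended window list.

*a) Decomposition of the regret.*

After the first change of $\hat w$, each further change requires a new cost change and more than $\varepsilon$ of new variation. Hence $\hat w$ has at most $2+\min\{B,V/\varepsilon\}\le S$ intervals of constancy. Also $\|w_{t-1}-\hat w_t\|_\infty\le\varepsilon$ for $t\ge2$, so
$$\sum_t\|w_t-\hat w_t\|_\infty\le1+V+\varepsilon T.$$

Let $i_t^\circ$ be the first maximizer of $\hat w_{i,t}\theta_i$, and let $D_t$ be its depth in the current window. At most $F+D_t$ of its true levels are unavailable, and level $0$ is available. It therefore has an available level of at least $\theta_{i_t^\circ}-\varepsilon(1+F+D_t)$. The selection rule now gives
$$R^\pi\le2(1+V+\varepsilon T)+\varepsilon\sum_t\mathbf E(1+F+D_t)+\Lambda,\qquad 
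\Lambda=\mathbf E\sum_t(u_t-\theta_{i_t})^+.\tag{3}$$

*b) Upper bound of $\mathbf ED_t$.*

In Mode I, the node $i_t^\circ$ is determined at the start of the period, so Lemma 1(i) gives $\mathbf ED_t\le\gamma$. In Mode II, each of the at most $S$ windows has a single such node, determined at its start. Summing their depths gives $\mathbf ED_t\le S\gamma$. In Mode III, summing over all nodes gives $\mathbf ED_t\le N\gamma$. In every mode, $\mathbf ED_t\le1/4$.

*c) Upper bound of $\mathbf EF$.*

Let $Q$ be the number of true pairs that are ever selected. Lemma 1(i), applied at each first selection, yields
$$\mathbf EF\le\delta\,\mathbf EQ.\tag{4}$$

A *segment* is a maximal interval on which both the window and $\hat w$ are constant. There are at most $2S$ segments, because $J\le S$ in Mode I.

In a given segment, list all true pairs in the order of preference used in Step 2. Let $q^*$ be the largest position of a true pair selected during the segment, or $0$ if there is none. Order the nodes by their first appearance in the list. Let $D^{(r)}$ be the depth of the $r$th node, with $D^{(r)}=0$ for $r>N$.

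When the pair in position $q^*$ is selected, all earlier pairs are rejected or suspended. The first $q$ pairs involve only the first $q$ nodes. Thus every $q<q^*$ satisfies $q\le F+\sum_{r\le q}D^{(r)}$, and so
$$q^*\le1+2F+X,\qquad X=\#\Big\{q\ge1:\sum_{r\le q}D^{(r)}\ge q/2\Big\}.$$

In Modes I and II, the segments of a window and their orders are determined at the start of that window. Conditionally on that time, the $D^{(r)}$ are independent, with first and fourth moments at most $1/4$. Markov's inequality gives
$$\Pr\Big(\sum_{r\le q}D^{(r)}\ge \frac q2\Big)\le\Big(\frac4q\Big)^4\,\mathbf E\Big(\sum_{r\le q}(D^{(r)}-\mathbf ED^{(r)})\Big)^4\le \frac C{q^2},$$
so the conditional mean of $X$ is at most $C$. In Mode III, every $X$ is at most twice the total depth of all nodes, and this total has mean at most $1/4$.

Summing over the segments gives $\mathbf EQ\le CS+4S\,\mathbf EF$. Since $F\le T$ and $\delta=1/(8S)$, inequality (4) implies $\mathbf EF\le C$.

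*d) Upper bound of $\Lambda$.*

Rounds with $u_t-\theta_{i_t}\le2\varepsilon$ contribute at most $2\varepsilon T$. Fix a node $i$ and consider its selections with $2g_j<u_t-\theta_i\le4g_j$. Lemma 1(ii) bounds their expected number in two ways.

- At most $2^{j+1}$ levels are involved, so the permanent lists give the bound $C2^j(\ell+j)/g_j^2$.
- The window lists give the bound $C\Gamma(j+1)/g_j^2$. Here $\Gamma$ equals $J\ln4$, $S\ln(4S)$ and $\ln(4N)$ in Modes I, II and III.

Multiplying by $4g_j$ and using $j+1\le2\cdot2^{j/2}$ yields
$$\Lambda\le2\varepsilon T+\frac{CN}{\varepsilon}\,\Sigma,\qquad \Sigma=\sum_{j:\,g_j\le1}\min\{\ell+j,\ \Gamma2^{-j/2}\}.$$

It remains to show that $\Sigma\le C\Psi$. If $M\le\ell$, then $M\ne S$, and $M=T/N$ has been excluded. Hence the mode is I or III, $\Gamma\le3M$, and $\Sigma\le CM\le C\Psi$.

If $M>\ell$, put $z=\ln(1+M/\ell)$. Then $\ln2\le z\le C\ell$, because $M\le S$. In each of the following two cases there is $j_0\le Cz$ such that the terms with $j\ge j_0$ sum to at most $C\ell$.

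- If $M=T/N$, then $\varepsilon^{-2}\le M/\Psi\le M/(\ell\ln2)$, so $\Sigma$ has at most $Cz$ terms.
- Otherwise take $j_0=\lceil2\log_2(1+\Gamma/\ell)\rceil$. In Modes I and III, $j_0\le Cz$ follows from $\Gamma\le3M$. In Mode II it follows from $\Gamma/\ell\le3S$ and $M/\ell=S/\ln S\ge\sqrt S$.

Each term with $j<j_0$ is at most $C\ell$. Thus $\Sigma\le C\ell z=C\Psi$.

*e) Upper bound of the regret.*

Substituting b), c) and d) into (3) gives
$$R^\pi\le2V+C\varepsilon T+CN\Psi/\varepsilon\le2V+C\sqrt{NT\Psi}.\qquad\blacksquare$$

**Remark 1.** The proof uses only that the observations of each node are i.i.d. in $[0,1]$, with each one independent of the past. The Poisson law and the prior play no role.

## 4 Lower bound for all policies

### 4.1 Construction of the adversary

The map $\lambda_i\mapsto\theta_i$ is a smooth bijection from $(0,\infty)$ to $(0,1)$, with derivative $\Pr(\mathrm{Poisson}(\lambda_i)<m)/m>0$. The law $P_\theta$ of a count has $m+1$ positive probabilities, each smooth in $\theta$. Under Assumption 1 there are therefore constants $p\in(0,1)$ and $\kappa\ge1$, depending only on $m$ and the compact set, with two properties. Each $\theta_i$ has density at least $4p$ on $[1/4,3/4]$, and
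$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\chi^2(P_\theta\|P_{\theta'})\le\kappa(\theta-\theta')^2\qquad\text{for }\theta,\theta'\in[1/4,3/4].\tag{5}$$

An auxiliary problem is treated first. It has positive integer parameters $n,h,L$ and a step $\Delta>0$.

- A *reference node*, labeled $0$, has known mean $\theta_0\in[1/4,3/4]$.
- There are $n$ *candidates* with means $\theta_i=a_i(1+\Delta Z_i)$, where $a_i\in[1/4,1/2]$ is known.
- The *types* $Z_i$ are independent and known only to the adversary. They satisfy $\Pr(Z_i=0)=1/2$ and $\Pr(Z_i=k)=1/(2L)$ for $1\le k\le L$.
- All other nodes have known rates and cost zero.

Put $A=3000$, so that $8<\ln A<10$. Put also $G=A^{h-1}$ and $H=\sum_{k\le L}1/k$. Suppose that $G$ divides $n$ and that
$$\Delta L\le\tfrac12,\qquad hL^2\le J,\qquad4(G-1)hL^2\le T,\tag{6}$$
$$hLG-1\le B,\qquad(hLG-1)\Delta L\le V,\tag{7}$$
$$L=1\quad\text{or}\quad\ln\frac{4n}{GL}\ge8+\frac{16\kappa L^2\Delta^2T}{n}.\tag{8}$$

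The adversary runs *phases* $k=L,L-1,\dots,1$, each with $h$ *stages*. A stage of phase $k$ lasts $\lfloor J/(khH)\rfloor\ge1$ periods, so at most $J$ periods are used. Such a stage has more than $T/(4khH)\ge G-1$ rounds.

Stage $s$ is cut into $G_s=A^{h-s}$ *slots* whose lengths differ by at most one. The candidates are split into $G_s$ fixed groups of equal size, one for each slot. Set $\rho_s=G_s/(4n)$. The length $d$ of a slot then satisfies
$$d\ge\frac{T}{8khHG_s},\qquad\text{that is,}\qquad d\rho_s\ge\frac{T}{32khHn}.\tag{9}$$

In phase $k$, a likelihood ratio always compares type $k$ with type $0$. A candidate that is *dropped* stays dropped.

> **Algorithm 2: The adversary in phase $k$**
>
> **Initialization:** drop all candidates of type greater than $k$. For every candidate $i$, let $O_i$ be $1/L$ times the likelihood ratio of its logged counts. For $s=1,\dots,h$:
> 1. Independently keep each undropped candidate $i$ of type $k$ with probability $\min\{1,\rho_s/O_i\}$, and drop it otherwise.
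> 2. Replace $O_i$ by $\min\{O_i,\rho_s\}$ for every candidate.
> 3. In each slot, give the undropped members of its group the cost $1/(8a_i)$. Give the other candidates the cost $1/(8a_i(1+\Delta L))$. Give the reference node the cost $(1+\Delta(k-\frac12))/(8\theta_0)$.
> 4. At the end of the stage, multiply each $O_i$ by the likelihood ratio of the new counts of $i$.

After the last phase the costs are frozen. The log is needed only at period boundaries. All costs lie in $[0,1]$, there are at most $hLG$ slots, and each change has size at most $\Delta L$. By (7), the adversary is admissible.

The dropping step removes type-$k$ candidates with revealing records, so the survivors resemble type $0$. The operator must then search again in every stage. The same type-$0$ candidates serve as decoys in all phases, and searching them costs order $n/(k\Delta)$ per stage in phase $k$. The sum over $k$ produces the second logarithm in $\Psi$. This is made precise by the next lemma, proved in Appendix B.

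**Lemma 2.** *Under (6)–(8), every policy has expected regret at least $\eta\min\{\Delta T,\ nhH/\Delta\}$ in the auxiliary problem.*

Several ingredients have precedents. Bacchiocchi et al. (2026) adaptively switch off favorable arms and change the measure on a single arm. Jin (2026) reuses posterior uncertainty across blocks. Li et al. (2019) obtain a logarithm from phases at different scales. Steering a posterior by type-dependent randomization goes back to Aumann and Maschler (1995).

### 4.2 The optimal regret

**Theorem 2.** *Under Assumption 1, for all $N\ge2$, $1\le J\le T$ and $0\le V\le B\le T$,*
$$\eta\big(V+\sqrt{NT\Psi}\big)\le\mathcal R^*\le2V+C\sqrt{NT\Psi}.$$

**Proof.** The upper bound is Theorem 1. For the lower bound, the auxiliary problem is embedded in the prior, its parameters are chosen, and the term $V$ is treated separately.

*a) Embedding in the prior.*

If $a_i$ is uniform on $[1/4,1/2]$ and $\Delta L\le1/2$, then $a_i(1+\Delta Z_i)$ lies in $[1/4,3/4]$ and has density at most $4$. The prior of $\theta_i$ is thus a mixture that gives weight $p$ to this law. Call a node *active* if its mean is drawn from this component. Given $\lambda$, the adversary can sample the active set and the pairs $(a_i,Z_i)$ from their conditional law.

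Let $\bar n=\max\{1,\lfloor pN/4\rfloor\}$, so that $\bar n\ge pN/8$. At least $\bar n+1$ nodes are active with probability at least $\min\{p^2,1/2\}$. This is clear if $\bar n=1$. Otherwise $pN\ge8$ and $\bar n+1\le pN/2$, and Chebyshev's inequality applies.

On this event, take the first active node as the reference and the next $n\le\bar n$ as candidates. Off this event, use zero costs. Reveal to the operator the active set, the numbers $a_i$ and the rates of all non-candidates. The types of the candidates keep their independent laws, so Lemma 2 gives
$$\mathcal R^*\ge\eta\min\{\Delta T,\ nhH/\Delta\}.\tag{10}$$

Let $\sigma=\min\{\ell,M\}$, and let $\sigma_0$ be a sufficiently large constant depending only on $p$.

*b) The case $\sigma\le\sigma_0$.*

Either $M=\sigma$ or $M\le S=e^\sigma$. Hence $\Psi\le\min\{e^{\sigma_0},T/N\}$. Take $h=L=1$, $n=\bar n$ and $\Delta=\min\{1/2,\sqrt{n/T}\}$. Conditions (6)–(8) hold, and (10) gives
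$$\mathcal R^*\ge\eta\min\{T,\sqrt{NT}\}\ge\eta\sqrt{NT\Psi}.$$

*c) The case $\sigma>\sigma_0$.*

Now $N$ and $S$ exceed $e^{\sigma_0}$, and $T\ge N$. Take
$$h=\lfloor\sigma/100\rfloor,\qquad L=\lfloor(M/\sigma)^{1/3}\rfloor,\qquad n=G\lfloor\bar n/G\rfloor,\qquad\Delta=\sqrt{\frac{nhH}{\kappa T}}.$$
Then $G\le e^{\sigma/10}\le\min\{N,S\}^{1/10}$ and $n\ge pN/16$. Moreover,
$$\kappa L^2\Delta^2T/n=hHL^2\le hL^3\le M/100.$$
The three conditions are checked as follows.

- For (6), one has $\Delta^2L^2\le MN/(100T)\le1/100$ and $hL^2\le M\le J$. Also $4GhL^2\le N^{1/10}\ln N\le T$.
- For (7), one has $hLG\le S^{13/30}\ln S$ and $\Delta L\sqrt{T/N}\le\sqrt S$. Thus both $hLG$ and $hLG\,\Delta L\sqrt{T/N}$ are at most $S^{14/15}\ln S\le S-2=\min\{B,V\sqrt{T/N}\}$.
- For (8), the right side is at most $8+0.16\ln N$. The left side is at least $\ln\big(pN^{0.9}/(4\ln N)\big)$, which is larger.

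Since $H\ge\max\{1,\frac13\ln(M/\sigma)\}$ and $\Psi\le\sigma(1+\ln(M/\sigma))$, it follows that $hH\ge\eta\Psi$. Inequality (10) gives $\mathcal R^*\ge\eta\sqrt{nThH}\ge\eta\sqrt{NT\Psi}$.

*d) The variation term.*

In each of the first $\lfloor V\rfloor$ rounds, let a fair coin give cost $1$ to node $1$ or node $2$, and cost $0$ to all other nodes. Freeze the costs afterwards. This adversary is admissible.

In each of these rounds the benchmark earns $(\theta_1+\theta_2)/2$ on average, while the operator earns at most $\max\{\theta_1,\theta_2\}/2$. Hence
$$\mathcal R^*\ge\tfrac12\lfloor V\rfloor\,\mathbf E\min\{\theta_1,\theta_2\}\ge\eta\lfloor V\rfloor.$$
By (2), $\sqrt{NT\Psi}\ge\ln2$, which absorbs the fractional part of $V$. Averaging the two lower bounds completes the proof. $\blacksquare$

## 5 Consequences

### 5.1 Comparison with the Thompson–Hedge bound

For $J=1$, inequalities (1) and (2) reduce Theorem 2 to its simplest case,
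$$\mathcal R^*\asymp V+\min\{T,\sqrt{NT}\}.$$

Take $V=1$ and $T=N$, which the assumptions of Xu et al. (2021) permit. Every policy then has Bayesian sup regret at least $\eta T$, whereas their Theorem 1 states $O((\ln T)^{1/3}T^{2/3})$. That theorem therefore cannot hold as stated. Its proof applies the posterior-sampling identity to a term that is still multiplied by the true mean, and it moves a supremum through the prior expectation.

For fixed $N$ and $1\le V=o(T)$, Theorem 1 above gives regret $o(V^{1/3}T^{2/3})$. The lower bound of Besbes et al. (2019) does not transfer to the MNB model, because here the drifting factor is observed without noise.

### 5.2 Sensitivity to adaptivity and variation

**Corollary 1.** *Let Assumption 1 hold and let $T\ge N^2$.*

*(i) If $B=T$ and $V\ge1$, then $\mathcal R^*\asymp V+\sqrt{NT\min\{J,\ln N\}}$.*

*(ii) If $J=T$ and $2\le V=B\le N$, then*
$$\mathcal R^*\asymp\begin{cases}\sqrt{NT}\,\ln B,&B\le\ln N,\\[4pt]\sqrt{NT\,\ln B\,\ln\big(1+\frac{\ln N}{\ln B}\big)},&B\ge\ln N.\end{cases}$$

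**Proof.** In (i), $S\ge\sqrt N$. Hence $M=\min\{J,\ln N\}\le2\ell$ and $\Psi\asymp M$. In (ii), $S=B+2$, $M=\min\{S,\ln N\}$ and $V\le\sqrt{NT}$. Both claims follow from Theorem 2. $\blacksquare$

Discarding all data after each period costs order $V+\sqrt{JNT}$. Under the conditions of part (i), no policy improves on this order when $J\le\ln N$, although the rates never change. About $\ln N$ readings are then as harmful as continuous observation.

Cost changes are much weaker. In part (ii), $\ln N$ changes raise the regret only by a factor of order $\ln\ln N$. The full factor $\sqrt{\ln N}$ requires polynomially many changes.

Variation enters the learning term through the effective number of changes $V\sqrt{T/N}$. In particular, when $V=O(\sqrt{N/T})$, reading the log does not change the order of the regret.

## 6 Concluding remarks

The optimal Bayesian sup regret of the MNB model has been determined up to constants as a joint function of the grid size, the horizon, the variation, the number of cost changes and the number of readings of the log. Retesting with fresh data attains this order, and both logarithmic factors in the rate are necessary.

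The constants have not been optimized, and no numerical performance is claimed. The algorithm is given the budgets and the reading times. The optimal regret against an adversary who reads the log at secret times remains open.

## Appendix A. Proof of Lemma 1

Let $\bar Y_n$ be the mean of the first $n$ entries. For $x>0$, Hoeffding's lemma shows that $\exp(4xn(\theta-\bar Y_n)-2nx^2)$ is a supermartingale in $n$. The maximal inequality for nonnegative supermartingales gives
$$\Pr(\xi_j\ge x)\le e^{-2n_jx^2},\qquad\xi_j=\sup_{n\ge n_j}(\theta-\bar Y_n).$$

**Step 1: True levels.** Let $b_j=\lfloor\xi_j^+/g_j\rfloor$ and $q_j=\gamma32^{-j}/4$. A level $u\le\theta$ refuted at scale $j$ lies in $(\theta-\xi_j+g_j,\theta]$. This interval contains at most $2^jb_j$ levels. The intervals are nested, so $D\le\max_j2^jb_j$.

For integers $r\ge1$, the maximal inequality gives $\Pr(b_j\ge r)\le q_j^{r^2}$. Hence $\mathbf Eb_j^4\le\sum_{r\ge1}r^4q_j^{r^2}\le2q_j$, and
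$$\mathbf ED^4\le\sum_j16^j\cdot2q_j\le\gamma.$$

**Step 2: False levels.** Let $\nu$ be the first $n\ge n_j$ with $\bar Y_n\le\theta+g_j$. The prefix of length $\nu$ refutes every $u>\theta+2g_j$. By Hoeffding's inequality and $g_j\le1$,
$$\mathbf E\nu\le n_j+\sum_{n\ge1}e^{-2ng_j^2}\le n_j+\frac1{2g_j^2}\le\frac{C(\ln(1/\gamma)+j)}{g_j^2}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Fix a phase $k$, and let $R_k$ be its expected regret. Call a candidate *hidden* if it has type $k$ and has not been dropped.

In a slot, a hidden member of the current group has mean reward $(1+\Delta k)/8$, and the reference node has mean reward $(1+\Delta(k-\frac12))/8$. Every other node has mean reward at most $(1+\Delta(k-1))/8$, and a type-$0$ candidate has at most $1/8$. Two facts follow.

- **(F1)** Probing a type-$0$ candidate incurs regret at least $k\Delta/16$.
- **(F2)** If the current group has exactly one hidden member, probing any other node incurs regret at least $\Delta/16$.

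**Step 1: A change of measure.** Consider the moment just after line 2, or just after line 4, of a stage in Algorithm 2. Fix a candidate $i$. Let $W\ge0$ be a function of the log and of the types and dropping decisions of the other candidates up to that moment. Then
$$\mathbf E\big[W\mathbf 1\{i\text{ hidden}\}\big]=\mathbf E\big[W\,O_i\,\mathbf 1\{Z_i=0\}\big].\tag{B.1}$$

To see this, fix all arguments of $W$ and compare their joint probabilities with the two events. On both events $i$ has never been dropped. The costs, and hence the operator's action probabilities, therefore agree. The factors belonging to the other nodes also agree, since every $O_{i'}$ is a function of the log.

The ratio of the two probabilities is thus the product of the prior ratio $1/L$, the likelihood ratio of the counts of $i$, and the probabilities of keeping $i$. Line 2 multiplies $O_i$ by exactly the probability of keeping $i$. This product is therefore $O_i$, which proves (B.1).

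Taking $W=1$ after line 2 shows that a given candidate is hidden in stage $s$ with probability at most $\rho_s/2$. A group has $1/(4\rho_s)$ members, so it contains a hidden candidate with probability at most $1/8$.

**Step 2: Regret in a slot.** Call $i$ *plausible* in stage $s$ if $O_i\ge\rho_s/A$ at the end of that stage. Consider a slot of this stage with length $d$ and expected regret $r$. For $i$ in its group, let $E_i$ be the event that no other member is hidden. Let $E_i'$ be the event that $i$ is probed at most $d/2$ times in the slot.

The events $\{i\text{ hidden}\}\cap E_i\cap E_i'$ are disjoint. By (F2) and (B.1),
$$r\ge\frac{\Delta d}{32}\cdot\frac{\rho_s}{A}\sum_i\Pr(Z_i=0,\ E_i,\ E_i',\ i\text{ plausible}).$$
The events $\{Z_i=0\}\setminus E_i'$ are also disjoint. By (F1),
$$r\ge\frac{\Delta d}{32}\sum_i\Pr(Z_i=0,\ \text{not }E_i').$$
Adding these inequalities and using $\rho_s/A\le1$ and (9) gives
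$$r\ge\frac{\Delta T}{2048A\,khHn}\sum_i\Pr(Z_i=0,\ E_i,\ i\text{ plausible}).$$

Let $\Xi$ be the number of pairs $(i,s)$ such that $Z_i=0$ and $i$ is not plausible in stage $s$. Step 1 gives $\Pr(Z_i=0,E_i)\ge3/8$. Summing over all slots of the phase yields
$$R_k\ge\frac{\Delta T}{2048A\,khHn}\Big(\frac{3nh}8-\mathbf E\Xi\Big).\tag{B.2}$$

**Step 3: Upper bounding $\mathbf E\Xi$.** Let $x_{i,s}$ be minus the log-likelihood ratio of the counts of $i$ in stage $s$, and let $\tau_{i,s}$ be the number of these counts. The index $s=0$ refers to all rounds before the phase.

Given $Z_i=0$, the likelihood ratio is a martingale, so $e^{-x_{i,s}}$ has mean one. By (5), each count adds at most $\kappa k^2\Delta^2$ to $x_{i,s}$ in conditional mean. Since $x^+\le x+e^{-x}$,
$$\mathbf E\big[x_{i,s}^+\mathbf 1\{Z_i=0\}\big]\le\tfrac12+\kappa k^2\Delta^2\,\mathbf E\big[\tau_{i,s}\mathbf 1\{Z_i=0\}\big].\tag{B.3}$$

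Let $y_{i,s}=\ln(\rho_s/O_i)\ge0$, evaluated after line 2 of stage $s$. Because $\rho_{s+1}=\rho_s/A$,
$$y_{i,s+1}=(y_{i,s}+x_{i,s}-\ln A)^+,$$
and this formula is also used to define $y_{i,h+1}$. Candidate $i$ fails to be plausible in stage $s$ exactly when $y_{i,s+1}>0$. Hence
$$y_{i,s+1}\le y_{i,s}+x_{i,s}^+-8\cdot\mathbf 1\{i\text{ not plausible in stage }s\}.$$
If $y_{i,1}=0$, telescoping shows that $i$ fails to be plausible in at most $\frac18\sum_{s=1}^hx_{i,s}^+$ stages.

Next, $y_{i,1}>0$ holds exactly when $x_{i,0}>\ln(4n/(GL))$. This is impossible if $L=1$, since then $x_{i,0}=0$. Otherwise Markov's inequality, (B.3) and (8) give
$$\sum_i\Pr(Z_i=0,\ y_{i,1}>0)\le\frac{n/2+\kappa L^2\Delta^2T}{\ln(4n/(GL))}\le\frac n{16}.$$

By (F1), the expected number of probes of type-$0$ candidates in the phase is at most $16R_k/(k\Delta)$. Applying (B.3) once more,
$$\mathbf E\Xi\le\frac{nh}{16}+\frac18\Big(\frac{nh}2+16\kappa k\Delta R_k\Big)=\frac{nh}8+2\kappa k\Delta R_k.\tag{B.4}$$

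**Step 4: Summing over the phases.** If $R_k<nh/(16\kappa k\Delta)$, then (B.4) gives $\mathbf E\Xi\le nh/4$, and (B.2) gives $R_k\ge\Delta T/(2^{14}AkH)$. In either case,
$$R_k\ge\frac\eta k\min\Big\{\frac{\Delta T}H,\ \frac{nh}\Delta\Big\}.$$
The regret of every round is nonnegative, so summing over $k=1,\dots,L$ proves the lemma. $\blacksquare$
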